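# Optimal Sequence Acceleration of Multi-Block ADMM for Every Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more blocks, the alternating direction method of multipliers (ADMM) can diverge for every value of its penalty parameter. We show that sequence acceleration repairs the method without changing its sweep, and we find the optimal exponent of convergence. For $N$ blocks, any convex problem with a KKT point, and any penalty, an explicit weighted average of past sweeps has residual $O((\log k/k)^{1/2+1/N})$ after $k$ sweeps. On quadratic problems GMRES removes the logarithm, and no sequence acceleration improves on $k^{-1/2-1/N}$. For $\kappa$-conditioned quadratic problems, we determine the worst-case iteration count of ADMM-GMRES as a function of the penalty, with no normality assumption. It has order $\sqrt\kappa$ for small penalties and, apart from a logarithm, saturates at $\kappa^{N/(N+2)}$.

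## 1. Introduction

This paper concerns the separable convex program
$$\text{minimize}\quad f(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\quad Ax=\sum_{i=1}^N A_ix_i=r_y, \tag{1}$$
with $N\ge2$, closed proper convex functions $f_i$ on Euclidean spaces, and matrices $A_i$ of full column rank. We suppose that (1) has a Karush–Kuhn–Tucker (KKT) point. We also suppose that the augmented Lagrangian, with one fixed penalty $\beta>0$, can be minimized over any single block. A *sweep* of ADMM minimizes it over $x_1,\dots,x_N$ in turn and then updates the multiplier.

For $N=2$, repeated sweeps converge, at a speed that depends strongly on $\beta$. Zhang and White [22] showed that, for quadratic objectives, combining the sweeps by GMRES removes most of this dependence. They proved a bound of $O(\kappa^{2/3}\log\epsilon^{-1})$ iterations for every $\beta$, under an assumption on the eigenvectors of the iteration matrix. Their experiments pointed to $O(\sqrt\kappa\log\epsilon^{-1})$, and they asked whether such gains survive for nonlinear problems.

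For $N\ge3$, there may be no good value of $\beta$ at all. Chen, He, Ye and Yuan [4] gave a three-block problem on which ADMM diverges for every penalty. The established remedies alter the sweep or restrict the problem. We ask whether the device that removes the sensitivity to $\beta$ also removes the divergence, and at what cost.

### 1.1. Main results

A *sequence acceleration* treats the sweep as a black box. It starts each sweep from an affine combination of the initial point and earlier outputs. Relaxation, momentum, Halpern anchoring, Anderson acceleration and GMRES all have this form. Their limits turn out to be governed by the exponent
$$\theta=\frac12+\frac1N .$$

Our first result (Theorem 4) is an explicit sequence acceleration with last-iterate residual $O((\log k/k)^\theta)$ on every problem (1) and for every $\beta$. Its weights are nonnegative and depend only on $N$ and $k$. It needs no smoothness, strong convexity or error bound.

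Our second result (Theorem 5) is that $\theta$ is optimal, already for quadratic objectives. For three blocks, the optimal rate is $k^{-5/6}$.

Our third result (Theorem 6) determines how insensitive ADMM-GMRES is to $\beta$. Let $m$ be the strong convexity parameter and $\kappa$ the condition number. The worst-case number of iterations per digit of accuracy has order
$$\sqrt\kappa\,\min\{1+\beta/m,\ \sqrt\kappa\}^{\frac{N-2}{N+2}},$$
times an explicit logarithm when $\beta$ is very large. For $N=2$, this yields the bound observed in [22]. For $N=3$, a poor penalty costs at most a factor $\kappa^{1/10}$ and that logarithm.

### 1.2. Related ideas

Multi-block ADMM converges for strongly convex objectives if $\beta$ is small [9], and under an error bound if the dual step is small [11]. Other repairs use back substitution [10], symmetric sweeps [15], random orderings [18], repeated inner sweeps [5], or graph splittings [3]. Our lower bounds concern the unmodified sweep and do not apply to such methods.

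For two blocks, the residual rate $O(1/k)$ is known [13], and it is optimal for general nonexpansive maps [17]. Those results rest on nonexpansiveness, which fails for $N\ge3$. The model of sequence acceleration is taken from [23], and the local behaviour of Anderson-accelerated ADMM is studied in [20]. We know of no earlier dimension-free rate for sequence acceleration of the multi-block sweep at an arbitrary penalty.

Several of our tools are classical:

- The averaging scheme combines Browder's anchored fixed points [2] with the design of iterations by analytic maps [16].
- Its analysis uses a Zames–Falb multiplier [21] with exponential weights, as in [14].
- The GMRES bounds use Green's functions [6] and Carleman's differential inequality [8].
- Lemma 8 extends an isoperimetric inequality for polygons [7]. Related sectors are known for products of projections [1, 19].
- A quadratic relation between ADMM and Gauss–Seidel eigenvalues, which underlies Section 4.3, appears in [18].

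### 1.3. Definitions & Notation

The letters $c$ and $C$ denote small and large positive constants that depend only on $N$ and may change from line to line. Constants implied by $O(\cdot)$ and $\asymp$ also depend only on $N$. Norms are Euclidean or spectral, $\operatorname{Re}X$ is the Hermitian part of a matrix $X$, and powers are principal values. We write $\log_+=\max\{\log,0\}$ and
$$\alpha=(1-\theta)\pi=\frac\pi2-\frac\pi N .$$

## 2. Application of ADMM to the Multi-Block Problem

The sweep commutes with a linear change of variables inside each block, so we assume that $A_i^TA_i=I$. We let $y$ be the multiplier divided by $\beta$, and put $u=(x,y)$. Let $S=A^TA$, and let $-W$ be the strictly upper block triangle of $S$. Then
$$\operatorname{Re}W=\tfrac12(I-S),\qquad \|W\|\le N-1,\qquad \|A\|\le\sqrt N. \tag{2}$$
By the optimality conditions of the subproblems, the sweep $T(u)=(x^+,y^+)$ is the unique solution of
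$$0\in\beta^{-1}\partial f(x^+)+A^Ty^++W(x^+-x),\qquad y^+-y=Ax^+-r_y. \tag{3}$$
The fixed points of $T$ are the KKT points $u^\star$. We measure progress by the residual $T(u)-u$. By (3), the point $T(u)$ violates the scaled KKT conditions by at most $N\|T(u)-u\|$.

### 2.1. Basic properties

Although $T$ can be expansive, its anchored fixed points are well behaved.

**Lemma 1.** *The map $T$ is $2N$-Lipschitz. For every $\delta\in(0,1]$ and every $u^{(0)}$, there is a point $\bar u$ with*
$$\bar u=\delta u^{(0)}+(1-\delta)T(\bar u),\qquad \|T(\bar u)-u^\star\|\le2N\|u^{(0)}-u^\star\|.$$

*Proof.* Let $\Psi(u)=(u-(1-\delta)T(u))/\delta$. Given $u$ and $u'$, write $(w,v)=T(u)-T(u')$ and $e=(e_x,e_y)=\Psi(u)-\Psi(u')$. Subtracting two copies of (3) gives
$$s+A^Tv=\delta W(e_x-w),\qquad Aw=\delta(v-e_y),$$
where $s^Tw\ge0$ by convexity. Pair the first equation with $w$ and use (2):
$$v^T(v-e_y)+\tfrac12\|w\|^2-\tfrac12\delta^2\|v-e_y\|^2\le(N-1)\|w\|\|e_x\|.$$
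Since $\delta\le1$, it follows that $\|(w,v)\|^2\le\|e\|^2+2(N-1)\|w\|\|e\|$. Hence $\|(w,v)\|\le2N\|e\|$. The case $\delta=1$ is the Lipschitz bound.

We also have $\|u-u'\|=\|\delta e+(1-\delta)(w,v)\|\le2N\|e\|$. So the continuous map $\Psi$ is injective and has closed range. By invariance of domain, it is onto. Take $\bar u=\Psi^{-1}(u^{(0)})$ and compare it with $u^\star=\Psi(u^\star)$. ∎

### 2.2. Accelerating convergence

**Definition 2.** A *sequence acceleration* is any rule that chooses
$$u^{(k)}\in u^{(0)}+\operatorname{span}\{T(u^{(j)})-u^{(0)}:j<k\}.$$
Its residuals are $r^{(k)}=T(u^{(k)})-u^{(k)}$.

Suppose now that each $f_i$ is quadratic with Hessian $D_i$. Put $H=\beta^{-1}\operatorname{blkdiag}(D_i)$ and
$$Q=\begin{bmatrix}W&0\\0&I\end{bmatrix},\qquad P(z)=\begin{bmatrix}H&A^T\\-A&0\end{bmatrix}+zQ,\qquad \varepsilon(z)=\frac{\sigma_{\min}(P(z))}{|z|}.$$
By (3), $T$ is affine with linear part $G=P(1)^{-1}Q$, and $I-(1-z)G=P(1)^{-1}P(z)$. Thus $P(z)$ is singular exactly when $1/(1-z)$ is an eigenvalue of $G$.

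Every sequence acceleration now has $r^{(k)}=p(G)r^{(0)}$ for some real polynomial $p$ with $\deg p\le k$ and $p(1)=1$. *ADMM-GMRES* chooses $p$ to minimize $\|r^{(k)}\|$. The next lemma lets us bound this minimum without eigenvectors.

**Lemma 3.** *Let $r^{(k)}$ be the ADMM-GMRES residual. Where $P(z)$ is invertible, define*
$$R(z)=(I-G)(I-(1-z)G)^{-1},\qquad F(z)=(r^{(k)})^TR(z)r^{(0)}.$$
*Then $\|R(z)\|\le1+N/\varepsilon(z)$, the function $F$ vanishes to order at least $k$ at $z=1$, and*
$$F(z)=\|r^{(k)}\|^2+z\,(r^{(k)})^TGR(z)(u^{(0)}-u^\star). \tag{4}$$

*Proof.* The norm bound follows from
$$R(z)=I-zG(I-(1-z)G)^{-1}=I-zP(z)^{-1}Q .$$
By minimality, $r^{(k)}$ is orthogonal to $(I-G)G^jr^{(0)}$ for $j<k$. So the first $k$ coefficients of $F$ in powers of $1-z$ vanish, and $(r^{(k)})^Tr^{(0)}=\|r^{(k)}\|^2$. Substituting $r^{(0)}=(G-I)(u^{(0)}-u^\star)$ into the displayed identity gives (4). ∎

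## 3. Convergence Analysis for Accelerated ADMM

Let $\zeta(\xi)$ be the harmonic mean of $\xi^{\theta}$ and $\xi^{1-\theta}$, and define weights $\nu_j$ from its Taylor series:
$$\zeta(\xi)=\frac{2}{\xi^{-\theta}+\xi^{\theta-1}},\qquad \zeta(1-q)=1-\sum_{j\ge1}\nu_jq^j. \tag{5}$$
For example, $\nu_1=\frac12$ and $\nu_2=\frac18+\frac1{2N^2}$.

Kaluza's theorem [12] states that if a power series has positive, log-convex coefficients, then all nonconstant coefficients of its reciprocal are nonpositive. The coefficients of $(1-q)^{-s}$ are log-convex for $0\le s\le1$, and sums of log-convex sequences are log-convex. Hence $\nu_j\ge0$. Also $\sum_j\nu_j=1$, because $\zeta(0^+)=0$.

**Theorem 4 (Convex objectives).** *Let $k$ be such that $\mu=6\log(Nk)/k<1$, and put $\rho=(1-\mu)^2$. For any problem (1), any $\beta>0$ and any $u^{(0)}$, the iteration*
$$u^{(n)}=u^{(0)}+\sum_{j=1}^n\rho^j\nu_j\big(T(u^{(n-j)})-u^{(0)}\big),\qquad n=1,2,\dots \tag{6}$$
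*satisfies*
$$\|r^{(k)}\|\le90N\left(\frac{\log(Nk)}{k}\right)^{\frac12+\frac1N}\|u^{(0)}-u^\star\|.$$

The scheme fixes $k$ in advance and, like full GMRES, stores all earlier sweeps. Its exponent cannot be improved.

**Theorem 5 (Optimal exponent).** *Let $\beta>0$ and $k\ge1$.*

*(a) For every quadratic problem (1), ADMM-GMRES satisfies $\|r^{(k)}\|\le Ck^{-\theta}\|u^{(0)}-u^\star\|$.*

*(b) There are a strongly convex quadratic problem with a unique KKT point, and a start $u^{(0)}\ne u^\star$, for which every sequence acceleration satisfies $\|r^{(k)}\|\ge ck^{-\theta}\|u^{(0)}-u^\star\|$.*

We do not know whether the logarithm in Theorem 4 is necessary for nonquadratic objectives.

We turn to linear rates. For $0<m\le L$ and $0<\sigma\le1$, let $\mathcal Q(m,L,\sigma)$ be the class of quadratic problems with
$$AA^T\succeq\sigma^2I,\qquad mI\preceq D_i\preceq LI,$$
except that one of the $D_i$ may be zero. Define $\ell=L/\sigma^2$, $\kappa=\ell/m$, and
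$$\mathcal K(\beta)=\sqrt\kappa\,\min\Big\{1+\frac\beta m,\sqrt\kappa\Big\}^{\frac{N-2}{N+2}}\Big(1+\log_+\frac{\sigma\beta}{L}\Big).$$

**Theorem 6 (Dependence on $\beta$).** *Let $\beta>0$ and $k\ge1$.*

*(a) For every problem in $\mathcal Q(m,L,\sigma)$, ADMM-GMRES satisfies*
$$\|r^{(k)}\|\le Ce^{-ck/\mathcal K(\beta)}\|r^{(0)}\|.$$

*(b) If $m/L\le c$ and $\sigma\le c$, there are a problem in $\mathcal Q(m,L,\sigma)$ and a start for which every sequence acceleration satisfies*
$$\|r^{(k)}\|\ge e^{-Ck/\mathcal K(\beta)}\|r^{(0)}\|>0.$$

**Corollary 7.** *For $0<\epsilon\le\frac12$ and every $\beta$, ADMM-GMRES reduces the residual by a factor $\epsilon$ in $O(\mathcal K(\beta)\log\epsilon^{-1})$ iterations on $\mathcal Q(m,L,\sigma)$. Under the hypotheses of Theorem 6(b), this order is attained.*

The problem of [22] is the case $N=2$, $\sigma=1$, $D_2=0$, once the null space of its first constraint block is eliminated. In the notation of that paper, $D_1=\tilde D$, and $m,\ell,\kappa$ have the same meaning. Here $\mathcal K(\beta)=\sqrt\kappa$ for all $\beta\le\ell$, which covers the whole range in which [22] obtains $\kappa^{2/3}$. Returning to the original variables and residual norm costs one iteration and a norm-equivalence prefactor of the kind already present in [22].

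## 4. Eigenvalue Distribution of the Iteration Matrix

### 4.1. A Toeplitz inequality

The angle $\pi/N$ enters all our upper bounds through one lemma.

**Lemma 8.** *Let $\operatorname{Im}\omega>0$, and put $\psi=\arg\omega$ and $\chi=-\arg(1-\omega)$. If $N\psi+\chi\le\pi$, then*
$$\tfrac12S+\operatorname{Re}(\omega W)\succeq0,$$
*and the same holds with $\bar\omega$ in place of $\omega$.*

*Proof.* The quadratic form of $S+2\operatorname{Re}(\omega W)$ is $\sum_{i,j}B_{ij}(A_iw_i)^*(A_jw_j)$. Here the $N\times N$ Hermitian matrix $B$ has entries $1$ on the diagonal, $1-\omega$ above it, and $1-\bar\omega$ below it. It suffices to show that $B\succeq0$.

For $n=0,\dots,N-1$, put $\tau=(\chi+\pi n)/N$ and $\lambda=e^{2i\tau}$. Then $(1-\omega)\lambda^N=1-\bar\omega$. Hence $(\lambda^j)_{j=1}^N$ is an eigenvector of $B$, with eigenvalue
$$1+(1-\omega)\sum_{j=1}^{N-1}\lambda^j=\frac{\omega\lambda-\bar\omega}{\lambda-1}=|\omega|\frac{\sin(\psi+\tau)}{\sin\tau}.$$
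These $N$ eigenvectors are independent. The hypothesis gives $0<\tau<\psi+\tau\le\pi$, so all eigenvalues are nonnegative. Conjugation gives the last claim. ∎

### 4.2. Regions free of eigenvalues

Write $z=te^{i\psi}$ with $t>0$ and $|\psi|\le\pi$. For the class $\mathcal Q(m,L,\sigma)$, put
$$a=\frac m\beta,\qquad h=\frac L\beta,\qquad b=\min\Big\{\sigma,\frac\beta\ell\Big\},\qquad \gamma=\max\Big\{\frac\beta m,\frac\ell\beta\Big\}.$$
Note that $\beta/\ell=\sigma^2/h$. Since $\gamma\ge\sqrt\kappa\ge1/\sigma$, we also have $\min\{a,b\}=1/\gamma$.

**Lemma 9.** *Let $\eta>0$. For every quadratic problem:*

- *(0) $\varepsilon(z)\ge c$ on the disks $|z-t_0|<t_0/(10N)$, for $0<t_0\le1$.*
- *(I) $\varepsilon(z)\ge c\eta-Ct$ if $|\psi|\le\theta\pi/2-\eta$.*

*For a problem in $\mathcal Q(m,L,\sigma)$, the matrix $P(0)$ is invertible, and:*

- *(II) $\varepsilon(z)\ge c\eta-Ct/b$ if $|\psi|\le\theta\pi-\eta$.*
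- *(III) $\varepsilon(z)\ge c\eta-C(t+t/a)$ if $|\psi|\le\pi-\eta$.*
- *(IV) $\varepsilon(z)\ge c-C(h/t+t/b)$.*
- *(V) $\varepsilon(z)\ge1$ if $t\le c/\gamma$.*
- *(VI) $\varepsilon(z)\ge c(1+t)^{-2}$ if $C/a\le t\le ca^{1/3}$.*

*Proof.* Write $\varepsilon=\varepsilon(z)$, and assume $\varepsilon\le1$, since otherwise the estimates are trivial. Take a unit vector $(w,v)$ with $\|P(z)(w,v)\|=\varepsilon t$. Put $d=w^*Hw\ge0$ and $l=w^*Ww$. The second block row gives $\|Aw-zv\|\le\varepsilon t$. Pairing the first block row with $w$ and substituting for $Aw$ gives
$$\big|\,d/t+e^{i\psi}l+e^{-i\psi}\|v\|^2\big|\le\varepsilon. \tag{7}$$

*Proof of (0).* For $z=t\in(0,1]$, we have $\|Aw\|\le\|v\|+\varepsilon$. By (2), the real part of (7) gives $\varepsilon\ge\frac12-\varepsilon-\frac12\varepsilon^2$. Thus $\varepsilon\ge\frac15$. Since $\|Q\|\le N$, (0) follows by perturbation.

*Proof of (I).* In (I)–(V) we may assume $t\le c$, by enlarging $C$. We have $\|Aw\|\le2t$, and (7) gives $d\le Ct$.

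Apply Lemma 8 with $\omega=te^{i(\pi/N-t)}$, for which $\chi\le2t$. Together with (2), this yields
$$\operatorname{Re}(e^{\pm i\pi/N}l)\ge-Ct,\qquad \operatorname{Re}l\ge\tfrac12\|w\|^2-2t^2.$$
So $l$ is within $Ct$ of a point $l'$ of the closed sector $|\arg l'|\le\alpha$. Therefore
$$\big|\,d/t+e^{i\psi}l'+e^{-i\psi}\|v\|^2\big|\le\varepsilon+Ct,\qquad |l'|+\|v\|^2\ge\tfrac13. \tag{8}$$

If complex numbers lie in a sector of opening $\pi-\eta'$, the modulus of their sum is at least $\sin(\eta'/2)$ times the sum of their moduli. The three terms in (8) lie in a sector of opening $\max\{2|\psi|+\alpha,\,2\alpha\}$. Under the hypothesis of (I), this is at most $\pi-c\eta$, which proves (I).

*Proof of (II)–(V).* Let $w_0$ be the block of $w$ with zero Hessian, if there is one, and let $w'$ collect the other blocks. Then $a\|w'\|^2\le d$ and $\|w_0\|\le\|Aw\|+\sqrt N\|w'\|$. The first block row gives
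$$\sigma\|v\|\le\|A^Tv\|\le\sqrt{hd}+Ct.$$
Using $d\le Ct$ and $\|v\|\le1$, we obtain
$$\|w\|^2\le C(t/a+t^2),\qquad \|v\|^2\le Ct/b,\qquad d/t\le h/t. \tag{9}$$

For (II), move the third term of (8) to the right side. The other two lie in a sector of opening $\max\{|\psi|+\alpha,\,2\alpha\}\le\pi-c\eta$.

For (III), move the second term instead, using $|l'|\le C\|w\|^2+Ct$. The other two lie in a sector of opening $|\psi|$.

For (IV), move both the first and the third terms.

For (V), observe that (9) gives $1\le C\gamma t$, which is impossible when $t\le c/\gamma$.

A null vector of $P(0)$ has $Aw=0$ and $d=0$. Hence $w=0$, and then $v=0$. So $P(0)$ is invertible.

*Proof of (VI).* Eliminating $v$ leaves $Z=H+zW+S/z$. All blocks of $Z-H$ are $O(t+1/t)$. In the stated range, the principal submatrix of $Z$ on $w'$ therefore has an inverse of norm at most $2/a\le t$.

The diagonal block on $w_0$ is $z^{-1}I$, and its Schur complement is
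$$z^{-1}\big(I+O((t^3+t^{-1})/a)\big).$$
Block elimination gives $\|Z^{-1}\|\le Ct$. Recovering $v$ from the second block row gives $t\|P(z)^{-1}\|\le C(1+t)^2$. ∎

### 4.3. Problems that attain the boundaries

The angles in (I)–(III) are sharp. To show this, we allow complex data, with conjugate transposes in place of transposes. The identification $\mathbb C=\mathbb R^2$ turns such a problem into a real one with the same $N,m,L,\sigma$.

For a compact set $E$, let $\Theta(t)$ be the angle of the longest arc of $\{|z|=t\}\setminus E$. Set $\Theta(t)=\infty$ if the circle misses $E$.

**Lemma 10.** *Let $L\ge4m$. There is a compact set $E\subset\{1/\gamma\le|z|\le\frac12\}$ such that, for each $z\in E$, the number $1/(1-z)$ is an eigenvalue of $G$ for some complex problem in $\mathcal Q(m,L,\sigma)$. With $t_1=\max\{a,b\}$, it satisfies:*

- *(I) $\Theta(t)\le\theta\pi+C(t+t_1/t)$ for $Ct_1\le t\le c$.*
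- *(II) $\Theta(t)\le2\theta\pi+Ct$ for $Ca\le t\le c\min\{h,1\}$.*
- *(III) $\Theta(t)\le2\pi$ for $C\beta/\ell\le t\le c\min\{a,1/a\}$.*

*Proof.* Let $\omega=e^{2\pi i/N}$ and $U=\operatorname{diag}(\omega,1,\omega)$. For $p\in[\sigma^2/N,\frac12]$ and a $2\times2$ Hermitian matrix $H_0$ with $aI\preceq H_0\preceq hI$, set
$$A_j=U^j\begin{bmatrix}\sqrt{1-p}&0\\ \sqrt p&0\\0&1\end{bmatrix},\qquad D_j=\beta H_0\qquad(j=1,\dots,N).$$
Then $AA^*=N\operatorname{diag}(1-p,p,1)\succeq\sigma^2I$, so the problem belongs to the class.

*Reduction to a $2\times2$ matrix.* The matrix $P(z)$ is singular whenever $Z=H+zW+S/z$ is. Put $\xi=(1-z^2)^{1/N}$ and try $w_j=\xi^{-j}w_0$. Extend $A_j$ and $w_j$ to all integers $j$, so that $A_{j-N}w_{j-N}=(1-z^2)A_jw_j$. Then
$$(Zw)_j=H_0w_j+z^{-1}A_j^*\sum_{n=0}^{N-1}A_{j-n}w_{j-n}=H_0w_j+zA_j^*(I-\xi U^{-1})^{-1}A_jw_j.$$
Hence $Zw=0$ if
$$\big[H_0+zXI+pz(Y-X)\operatorname{diag}(1,0)\big]w_0=0,\qquad X=\frac1{1-\xi\bar\omega},\quad Y=\frac1{1-\xi}. \tag{10}$$
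Let $E$ consist of all $z$ in the stated annulus for which (10) has a nonzero solution for some admissible $(p,H_0)$, together with their conjugates. The admissible pairs form a compact set, so $E$ is compact.

*A test for membership.* As $t\to0$,
$$X=\frac{e^{-i\alpha}}{2\sin(\pi/N)}(1+O(t^2)),\qquad z(Y-X)=\frac Nz(1+O(t^2)).$$
For $d\in[a,h]$, define
$$s=-\frac{d+zX}{z(Y-X)}=-\frac{z(d+zX)}{N}(1+O(t^2)).$$
For $t\le c$, we claim that (10) is solvable if $s$ is real, $0\le s\le\frac12$, and
$$Ns\ge\sigma^2\qquad\text{or}\qquad(d-a)(h-d)\ge2Ns\sigma^2/t^2. \tag{11}$$

If $Ns\ge\sigma^2$, take $p=s$, $H_0=dI$ and $w_0=(1,0)$.

Otherwise take $p=\sigma^2/N$ and $w_0=(\sqrt{s/p},\sqrt{1-s/p})$. Equation (10) then prescribes $H_0w_0=dw_0+\lambda w_0^\perp$, where $w_0^\perp$ is a unit vector orthogonal to $w_0$ and
$$|\lambda|^2\le ps|z(Y-X)|^2\le2Ns\sigma^2/t^2 .$$
In the basis $(w_0,w_0^\perp)$, choose
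$$H_0=\begin{bmatrix}d&\bar\lambda\\ \lambda&a+h-d\end{bmatrix}.$$
By (11), its spectrum lies in $[a,h]$. This proves the claim.

*Range (I).* If $d=O(t_1)$, then $|s|\asymp t^2$ and
$$\arg s=\pi+2\psi-\alpha+O(t+t_1/t).$$
By continuity, $s>0$ at angles within $O(t+t_1/t)$ of $(\alpha+\pi)/2$ and $(\alpha-\pi)/2$. These two points and their conjugates leave arcs of angle at most $\pi-\alpha+O(t+t_1/t)$.

It remains to satisfy (11). Fix a large constant $C_0$. If $h\ge2C_0\sigma$, take $d=a+C_0^2\sigma^2/h$. Then $d=O(t_1)$ and $d\le h/2$, so $(d-a)(h-d)\ge C_0^2\sigma^2/2$. The second alternative holds.

If $h<2C_0\sigma$, take $d=a$. Then $t_1\ge b\ge\sigma/(2C_0)$, so the first alternative holds for $t\ge Ct_1$.

*Range (II).* At some angle $\psi=\alpha-\pi+O(t^2)$, the number $d=-zX$ is positive. Since $d\asymp t$, it lies in $[a,h]$. This choice gives $s=0$, so (11) holds. The point and its conjugate leave arcs of angle at most $2(\pi-\alpha)+Ct$.

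*Range (III).* Take $d=2a$. Then $s=-(2az/N)(1+O(t/a+t^2))$ winds once around the origin. So it is positive somewhere on the circle, and there $s\le Cat\le\frac12$. Since $(d-a)(h-d)\ge ah/2$, the second alternative in (11) holds for $t\ge C\sigma^2/h$. ∎

## 5. Solving the Approximation Problems

### 5.1. A positive-real function

The function $\zeta$ in (5) is chosen to have the following property.

**Lemma 11.** *For $|1-\xi|<1$, the matrix $\Xi(\xi)=\xi^{\theta-1}\big(S/\zeta(\xi)+\zeta(\xi)W\big)$ satisfies*
$$\operatorname{Re}\Xi(\xi)\succeq\tfrac14(1-|1-\xi|)\,I.$$

*Proof.* It suffices to show that $\operatorname{Re}\Xi\succeq0$. Indeed, $\Xi$ is analytic and $\operatorname{Re}\Xi(1)=\frac12(I+S)$, so Harnack's inequality then gives the stated bound. By symmetry and continuity, we may take $\varphi=\arg\xi\in(0,\pi/2)$. Note that $|\xi|<2\cos\varphi$.

The coefficient of $S$ is $\frac12(\xi^{-1}+\xi^{-(1-2/N)})$. For $0\le s\le1$, concavity of $\log\cos$ gives
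$$\operatorname{Re}\xi^{-s}\ge(\cos\varphi/|\xi|)^s\ge\tfrac12.$$
So this coefficient has real part at least $\frac12$.

The coefficient of $W$ is $\omega=1+\tanh(x+iy)$, where $x+iy=(\log\xi)/N$. We check the hypothesis of Lemma 8. With $\tau=\tanh x$,
$$\psi=y-\arctan(\tau\tan y),\qquad \chi=\frac\pi2+\arctan(\tau\cot y)+\arctan(\tau\tan y).$$
Thus $N\psi+\chi\le\pi$ is equivalent to
$$J(\tau):=\arctan(\tau\cot y)-(N-1)\arctan(\tau\tan y)\le\frac\pi2-\varphi. \tag{12}$$

If $\tau>0$, then (12) follows from
$$\tau\cot y\le\frac xy\le\frac{\log(2\cos\varphi)}{\varphi}\le\frac{\cos\varphi}{\varphi}\le\cot\varphi .$$

For the remaining case, $J'(\tau)$ has the sign of
$$1-(N-1)\tan^2y-\tau^2(N-1-\tan^2y),$$
which is nonincreasing on $[0,1]$. So the minimum of $J$ on $[0,1]$ is at an endpoint. Since $J(0)=0$ and $J(1)=\pi/2-\varphi>0$, we have $J\ge0$ on $[0,1]$. As $J$ is odd, (12) holds for $\tau\le0$. ∎

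### 5.2. Green's function in a channel

Let $\Omega$ be a domain whose complement contains a disk, and let $g$ be its Green's function with pole at $1\in\Omega$. We use Lindelöf's principle: if $\tilde F$ is bounded and analytic on $\Omega$, with a zero of order at least $k$ at $1$, then
$$|\tilde F(z)|\le e^{-kg(z)}\sup_\Omega|\tilde F|. \tag{13}$$

For $\phi\in[\pi/4,\pi]$ and $0<t_1\le t_2\le1$, define the *channel*
$$\mathcal C(\phi;t_1,t_2)=\{te^{i\psi}:|\psi|<\phi-C_1(t/t_2+t_1/t)\}.$$
Parts (I), (II) and (III) of Lemma 9 correspond to $\phi=\theta\pi/2$, $\theta\pi$ and $\pi$. They apply when $t_2$ is at most $1$, $b$ and $\min\{a,1\}$, respectively. Fix the constant $C_1\ge2\pi$ so large that, in each of these cases,
$$\varepsilon(z)\ge t_1/|z|\quad\text{on }\mathcal C(\phi;t_1,t_2). \tag{14}$$
Every channel lies in the annulus $2t_1<|z|<t_2/2$.

**Lemma 12.** *Suppose that $\Omega$ contains the disks of Lemma 9(0). Then $g(\frac12)\ge c$. Moreover, for $0<t_1\le t_2\le1$:*

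*(a) If $\mathcal C(\phi;t_1,t_2)\subset\Omega$, then $g(t_1/2)\ge c\,(t_1/t_2)^{\pi/(2\phi)}g(t_2/2)$.*

*(b) If $\{Ct_1<|z|<ct_2\}\subset\Omega$, then $g(t_1/2)\ge c\,g(t_2/2)/(1+\log(t_2/t_1))$.*

*Proof.* Comparison with the disk centred at $1$ gives $g(1-\frac1{20N})\ge\log2$. Harnack's inequality on the disks then gives $g(\frac12)\ge c$. It also gives $|d\log g/d\log t|\le C$ on $(0,\frac12]$. Changing a radius by a constant factor therefore changes $g$ by at most a constant factor.

(a) Use the coordinate $\log z$. Let $x\in[\log t_1,\log t_2]$ be at distance $2\Delta\ge C$ from the nearer endpoint. The channel contains the rectangle
$$\{x+s:|\operatorname{Re}s|<\Delta,\ |\operatorname{Im}s|<\phi'\},\qquad\phi'=\phi-2C_1e^{-\Delta}.$$
Its image under the conformal map $s\mapsto\tanh(\pi s/(4\phi'))$ contains the disk about $0$ of radius $\tanh(\pi\Delta/(4\phi'))$. Harnack's gradient bound on that disk gives
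$$\Big|\frac d{dx}\log g(e^x)\Big|\le\frac\pi{2\phi'}\coth\frac{\pi\Delta}{4\phi'}\le\frac\pi{2\phi}+Ce^{-\Delta/2}.$$
Integrating in $x$ proves (a).

(b) We may assume that $t_2/t_1$ is large. On the annulus, the circular mean of $g$ is a positive affine function of $\log t$. Its value at twice the inner radius is therefore at least $c/\log(t_2/t_1)$ times its value at half the outer radius. On both circles, $g$ is comparable to its mean by Harnack's inequality. ∎

### 5.3. Polynomials that are small on a given set

The next lemma gives the converse estimates, with the same exponents.

**Lemma 13.** *Let $E\subset\{0<|z|\le\frac12\}$ be compact. Let $\deg p\le k$ and $p(1)=1$, and suppose that $|p(1/(1-z))|\le e^{-\Lambda}$ on $E$, where $\Lambda>0$. Then there is a nondecreasing function $\mathcal M\ge\Lambda/2$ on $(0,\frac12]$ with the following properties, for $t_1\le t_2\le\frac12$ and $\phi\in[\pi/4,\pi]$.*

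*(a) If $\Theta(t)\le2\phi+C(t+t_1/t)$ on $[t_1,t_2]$, then $\mathcal M(t_2)\ge c\,(t_2/t_1)^{\pi/(2\phi)}\mathcal M(t_1)$.*

*(b) If $\Theta<\infty$ on $[t_1/2,t_1]$, then $\mathcal M(t_2)\ge c\,(1+\log(t_2/t_1))\mathcal M(t_1)$ and $\mathcal M(t_1)\le Ck$.*

*Proof.* The function $V(z)=\Lambda+\log|p(1/(1-z))|$ is subharmonic on the unit disk. Let $v=\chi(V)$, where $\chi$ is smooth, convex and nondecreasing, with
$$\max\{s-\Lambda/2,0\}\le\chi(s)\le\max\{s,0\}.$$
Then $v$ is smooth, nonnegative and subharmonic. It vanishes on $E$, and $v(0)\ge\Lambda/2$.

Let $\mathcal M(t)^2=\langle v^2\rangle$, where brackets denote the mean over $|z|=t$. Since $v^2$ is subharmonic, $\mathcal M$ is nondecreasing and at least $\Lambda/2$.

Let primes denote derivatives in $x=\log t$. Cauchy–Schwarz gives $\mathcal M'^2\le\langle v_x^2\rangle$. Subharmonicity and Wirtinger's inequality on each arc then give
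$$\mathcal M\mathcal M''\ge\langle vv_{xx}\rangle\ge\langle v_\psi^2\rangle\ge(\pi/\Theta)^2\mathcal M^2.$$
So $\mathcal M$ is convex in $x$, and $y=\mathcal M'/\mathcal M\ge0$ satisfies $y'+y^2\ge(\pi/\Theta)^2$.

(a) Put $s=\pi/(2\phi)\ge\frac12$ and $\Delta=\max\{s-y,0\}$. Almost everywhere on the interval,
$$\Delta'\le-s\Delta+C(t+t_1/t).$$
Integration gives $\int\Delta\,dx\le C$. Hence $\int y\,dx\ge s\log(t_2/t_1)-C$.

(b) On $[t_1/2,t_1]$ we have $y'\ge\frac14-y^2$, so $y\ge\frac16$ at $t=t_1$. Convexity gives the first claim.

For the second, write $p(1/(1-z))=(1-z)^{-k}K\prod_j(z-z_j)$, with at most $k$ factors. Put $\hat p(t)=|K|\prod_j(t-|z_j|)$. Every circle with radius in $[t_1/2,t_1]$ meets $E$, so $|\hat p|\le2^ke^{-\Lambda}$ on that interval. Chebyshev's growth bound gives $|\hat p(-t_1)|\le28^ke^{-\Lambda}$.

On $|z|=t_1$, we have $|K\prod_j(z-z_j)|\le|\hat p(-t_1)|$. Therefore $V\le k\log56$ there. ∎

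## 6. Proof of the Main Results

### 6.1. Convex objectives

*Proof of Theorem 4.* We show that (6) converges linearly to an anchored fixed point with small residual.

**Step 1: the anchored point.** Put
$$z(q)=\zeta(1-\rho q),\qquad \delta=z(1)=1-\sum_j\rho^j\nu_j\in(0,1).$$
By (5), $\delta\le2(1-\rho)^\theta\le4\mu^\theta$. Take $\bar u$ from Lemma 1. Write $\hat u=(\hat x,\hat y)=T(\bar u)$ and $e=(e_x,e_y)=u^{(0)}-\hat u$. Then
$$\bar u-\hat u=\delta e,\qquad\|e\|\le3N\|u^{(0)}-u^\star\|. \tag{15}$$

**Step 2: the error equations.** Let $(w_n,v_n)=T(u^{(n)})-\hat u$ for all $n\ge0$. Equation (6) becomes
$$u^{(n)}-\bar u=\sum_{j=1}^n\rho^j\nu_j(w_{n-j},v_{n-j})+\tau_ne,\qquad \tau_n=\sum_{j>n}\rho^j\nu_j\in[0,\rho^n]. \tag{16}$$

Let $\hat s\in\beta^{-1}\partial f(\hat x)$ be the subgradient in (3) for the sweep from $\bar u$. Let $\hat s+s_n$ be the one for the sweep from $u^{(n)}$. The convex function
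$$\Phi(w)=\beta^{-1}\big(f(\hat x+w)-f(\hat x)\big)-\hat s^Tw$$
satisfies $\Phi\ge0$, $\Phi(0)=0$ and $s_n\in\partial\Phi(w_n)$.

Identify sequences with formal power series in $q$. By (3) and (16),
$$s+A^Tv=W(\tau e_x-zw),\qquad Aw=zv-\tau e_y. \tag{17}$$
Put $\tilde w=(1-\rho q)^{1-\theta}w$. Eliminating $v$ gives
$$s=-\Xi(1-\rho q)\,\tilde w+d,\qquad d=\tau\,(We_x-A^Te_y/z). \tag{18}$$

**Step 3: convexity.** Since $0\le1-\theta<1$, we can write $(1-q)^{1-\theta}=1-\sum_{j\ge1}p_jq^j$, with $p_j\ge0$ and $\sum_jp_j\le1$. Thus $w_n-\tilde w_n$ is a convex combination of $0$ and the earlier $w_{n-j}$. The subgradient inequality gives
$$s_n^T\tilde w_n\ge\Phi(w_n)-\sum_{j=1}^n\rho^jp_j\Phi(w_{n-j}).$$
Multiply by $\rho^{-n}$ and sum up to any index $K$:
$$\sum_{n\le K}\rho^{-n}s_n^T\tilde w_n\ge\sum_{n\le K}\rho^{-n}\Phi(w_n)\Big(1-\sum_{j\le K-n}p_j\Big)\ge0. \tag{19}$$

**Step 4: the energy estimate.** Let $\|w\|_\rho^2=\sum_n\rho^{-n}\|w_n\|^2$. By Parseval's identity, this is the mean square of $w(q)$ on the circle $|q|=\rho^{-1/2}$.

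On that circle, $\xi=1-\rho q$ satisfies $|1-\xi|=1-\mu$. So Lemma 11 gives $\operatorname{Re}\Xi\succeq(\mu/4)I$. Also, each of $|\tau|$, $|1/z|$ and $|\xi^{\theta-1}|$ is at most $1/\mu$. In particular, $\|d\|_\rho\le2N\mu^{-2}\|e\|$.

Let $\tilde w^K$ be $\tilde w$ truncated after index $K$. Truncation does not change the coefficients of $\Xi\tilde w$ up to that index. Hence (18), (19) and Parseval's identity give
$$\frac\mu4\|\tilde w^K\|_\rho^2\le\sum_{n\le K}\rho^{-n}\tilde w_n^T(\Xi\tilde w)_n\le\|d\|_\rho\|\tilde w^K\|_\rho.$$
Letting $K\to\infty$, we obtain $\|\tilde w\|_\rho\le8N\mu^{-3}\|e\|$. The definition of $\tilde w$ and (17) then give
$$\|w\|_\rho\le8N\mu^{-4}\|e\|,\qquad\|v\|_\rho\le9N^2\mu^{-5}\|e\|.$$

**Step 5: the residual.** It follows that $\|(w_n,v_n)\|\le17N^2\mu^{-5}\rho^{n/2}\|e\|$. By (16), the same bound holds for $\|u^{(n)}-\bar u\|$ with $18$ in place of $17$. Therefore
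$$\|r^{(k)}\|\le\big(\delta+35N^2\mu^{-5}\rho^{k/2}\big)\|e\|.$$
We have $\rho^{k/2}\le(Nk)^{-6}$ and $\mu\ge4/k$. So the second term in the bracket is at most $1/k\le\mu^\theta$. By (15),
$$\|r^{(k)}\|\le15N\mu^\theta\|u^{(0)}-u^\star\|,$$
which proves the theorem. ∎

### 6.2. Upper bounds for ADMM-GMRES

*Proof of Theorem 5(a).* Assume $r^{(k)}\ne0$, and put $\delta=\|r^{(k)}\|/(C_2\|u^{(0)}-u^\star\|)$, where $C_2$ is a large constant. Since $\|G\|\le2N$, we have $\delta\le1$. By (4) and Lemma 9(0), we can also ensure that
$$|F(\delta/2)|\ge\tfrac12\|r^{(k)}\|^2.$$

Let $\Omega$ be the union of the disks in Lemma 9(0) and the channel $\mathcal C(\theta\pi/2;\delta,1)$. This domain lies in the right half-plane. By (4) and (14), the function $F(z)/(1+z/\delta)^2$ is bounded on $\Omega$ by $C\|r^{(k)}\|^2$.

Applying (13) at $z=\delta/2$ gives $kg(\delta/2)\le C$. Lemma 12 gives $g(\delta/2)\ge c\delta^{1/\theta}$. Hence $\delta\le Ck^{-\theta}$. ∎

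*Proof of Theorem 6(a).* Set $\varepsilon(0)=\infty$. For a small constant $c_0$, let $\Omega$ be the component containing $1$ of the open set
$$\big\{z:\ \varepsilon(z)>c_0(1+\gamma|z|)^{-2},\ \ |1+\gamma z|>\tfrac12\big\}.$$
On $\Omega$ we have $1+\gamma|z|\le5|1+\gamma z|$. By Lemma 3, the function $F(z)/(1+\gamma z)^2$ is therefore bounded by $C\|r^{(k)}\|\|r^{(0)}\|$.

Parts (0) and (V) of Lemma 9 show that $\Omega$ contains the disks of (0) and the disk $|z|\le c/\gamma$. Since $F(0)=\|r^{(k)}\|^2$, (13) and Harnack's inequality give
$$\|r^{(k)}\|\le Ce^{-kg(0)}\|r^{(0)}\|,\qquad g(0)\ge c\,g(1/(2\gamma)). \tag{20}$$

To estimate $g$, split $[1/\gamma,1]$ into the pieces shown below. Assign to a piece $[t_1,t_2]$ of type I, II or III the cost $(t_2/t_1)^s$, with $s=1/\theta$, $1/(2\theta)$ or $1/2$, respectively. Assign cost $1+\log(t_2/t_1)$ to type IV, and cost $1$ to type VI.

| Range of $\beta$ | Pieces | Product of costs |
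|---|---|---|
| $\beta\le m$ | III on $[b,1/a]$, VI on $[1/a,1]$ | $\sqrt\kappa$ |
| $m\le\beta\le\sqrt{m\ell}$ | III on $[b,a]$, I on $[a,1]$ | $\sqrt\kappa\,(\beta/m)^{1/\theta-1}$ |
| $\sqrt{m\ell}\le\beta\le L/\sigma$ | II on $[a,b]$, I on $[b,1]$ | $\kappa^{1/(2\theta)}$ |
| $\beta\ge L/\sigma$ | II on $[a,h]$, IV on $[h,b]$, I on $[b,1]$ | $\kappa^{1/(2\theta)}(1+\log(\sigma\beta/L))$ |

Here $ab=1/\kappa$ in the first three rows, and $b=\sigma$ in the last. Since $1/\theta-1=(N-2)/(N+2)$, every product is $\asymp\mathcal K(\beta)$.

We claim that each piece satisfies $g(t_1/2)\ge c\,g(t_2/2)/\text{cost}$, where for type VI we read $g(t_2/2)$ as $1$.

For types I–III, we have $t_1\ge1/\gamma$, so (14) places the channel inside $\Omega$. Lemma 12(a) applies. For type IV, use Lemma 9(IV) and Lemma 12(b).

For type VI, the claim follows from Harnack's inequality if $a\le C$. Otherwise, Lemma 9(VI) shows that $\Omega$ contains the annulus with radii $t_-=C/a$ and $t_+=ca^{1/3}$. The Green's function of this annulus, with pole at $1$, has mean
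$$\frac{\log2\,\log t_+}{\log(t_+/t_-)}\ge c$$
on $|z|=2t_-$. Domain monotonicity and Harnack's inequality give $g(1/(2a))\ge c$.

Multiplying at most three such estimates, and using $g(\frac12)\ge c$, yields $g(1/(2\gamma))\ge c/\mathcal K(\beta)$. Now (20) completes the proof. ∎

### 6.3. Lower bounds

*Proof of Theorem 6(b).* Take $E$ from Lemma 10. We first show that every real polynomial $p$ with $\deg p\le k$ and $p(1)=1$ satisfies
$$\max_{z\in E}|p(1/(1-z))|\ge e^{-Ck/\mathcal K(\beta)}. \tag{21}$$
Write the maximum as $e^{-\Lambda}$. We may assume $\Lambda>0$, and we take $\mathcal M$ from Lemma 13.

Choose constants $c_1$ and $t_*$ so that range (I) of Lemma 10 contains $[t_*/2,t_*]$ whenever $\max\{a,b\}\le c_1$. By the hypotheses of the theorem, we may assume that $b\le\sigma\le c_1$, and that $L/m$ and $\kappa$ exceed any fixed constant.

*Case $a\le c_1$.* One of the last three rows of the table applies. After its endpoints are moved inward by constant factors, each piece of type I–III lies in the corresponding range of Lemma 10. By Lemma 13(a), $\mathcal M$ grows across it by at least $c$ times its cost. A piece that becomes empty has bounded cost and can be ignored.

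In the last row, the shortened piece of type II still has endpoint ratio at least $2$, because $h/a=L/m$ is large. Lemma 13(b) therefore supplies the cost of the piece of type IV. Altogether,
$$c\,\mathcal K(\beta)\Lambda\le\mathcal M(t_*)\le Ck.$$

*Case $a>c_1$.* Now $\mathcal K(\beta)\asymp\sqrt\kappa$, and range (III) of Lemma 10 has endpoint ratio $\asymp\kappa$. Applying both parts of Lemma 13 on this range gives $c\sqrt\kappa\,\Lambda\le Ck$. This proves (21).

It remains to build one problem that is hard for all $p$. By the minimax theorem, there is a probability measure on $E$ under which the mean of $|p(1/(1-z))|^2$ is at least $e^{-2Ck/\mathcal K(\beta)}$ for every admissible $p$. Only finitely many moments are involved. By Carathéodory's theorem, the measure can be taken to have finitely many atoms $z_j$, with weights $\mu_j$.

For each $j$, take a problem from Lemma 10 and a unit eigenvector $v_j$ with eigenvalue $\lambda_j=1/(1-z_j)$. Form the blockwise direct sum of these problems, with zero linear terms and $r_y=0$. Viewed as a real problem, it has $N$ blocks and belongs to $\mathcal Q(m,L,\sigma)$. Its unique KKT point is $u^\star=0$. Start from
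$$u^{(0)}=\bigoplus_j\frac{\sqrt{\mu_j}}{\lambda_j-1}\,v_j. \tag{22}$$
Then $\|r^{(0)}\|=1$. Every sequence acceleration has $\|r^{(k)}\|^2=\sum_j\mu_j|p(\lambda_j)|^2$ for some admissible $p$, which proves the claim. ∎

*Proof of Theorem 5(b).* Choose $m,L,\sigma$ satisfying the hypotheses of Theorem 6(b), with $\sqrt{m\ell}=\beta$ and $\kappa=Ck^{2\theta}$. Then $\mathcal K(\beta)\asymp k$ and $\gamma\asymp k^\theta$. On the problem just constructed, every sequence acceleration has $\|r^{(k)}\|\ge c$.

Since $1/\gamma\le|z_j|\le\frac12$, we have $|\lambda_j-1|\ge c/\gamma$. So (22) gives $\|u^{(0)}-u^\star\|\le Ck^\theta$, and the result follows. ∎
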